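# Hierarchical Split Federated Learning: Minimax Convergence and Optimal Aggregation Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical split federated learning (HSFL) spreads a model over several computing tiers and aggregates each sub-model at its own interval. These intervals are currently chosen from upper bounds for one training rule, so it is unknown how often a tier really has to aggregate. We answer this question for smooth non-convex losses with tier-wise gradient noise and heterogeneity. For any number of tiers and any intervals, we determine the best error attainable by any randomized protocol, up to a factor that depends only on the number of tiers. The answer has three regimes. If one entity of a tier does not see enough samples to train the model alone, then lowering the noise and heterogeneity of that tier's sub-model saves only a *logarithmic* factor in aggregations. If it does see enough samples, the saving is *linear*, or no aggregation is needed at all. The lower bound uses a loss that amplifies tiny differences between replicas exponentially, and it allows arbitrary finite side messages. The upper bound uses a nested replay protocol. As a consequence, latency-optimal schedules can be found, within a constant factor, from a short explicit list.

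## I. Introduction

Many models are now too large to be trained on the devices that hold the data. Split federated learning (SFL) [1] moves the upper layers to a server and periodically aggregates the layers left on the devices. Lin *et al.* [2] extend it to device-edge-cloud hierarchies. In their HSFL framework, model splitting (MS) assigns a sub-model to each tier, and model aggregation (MA) synchronizes the copies in tier $m$ every $I_m$ rounds. They bound the error of this scheme by per-layer gradient statistics and then optimize MS and MA against the bound.

An upper bound for one rule cannot say what a system needs. Suppose that a cut leaves only layers with very little noise and heterogeneity on the devices, while the cloud absorbs the rest. One may hope that the devices then hardly need to aggregate. One may also hope that frequent aggregation in a cheap tier can replace aggregation in an expensive one.

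We settle both questions. Let $K=\beta\vartheta/\varepsilon$ be the number of gradient steps that centralized training needs to reach squared gradient norm $\varepsilon$. Our contributions are as follows.

- **The minimax error of HSFL.** We characterize it for every schedule, with no logarithmic gap. Each tier must meet its own quota of aggregations, and other tiers cannot meet it on its behalf.
- **A logarithmic law.** A tier whose entities must pool their samples needs $K/\log(2+1/\eta)$ aggregations, where $\eta$ is the relative error of one entity's gradient for *its own* sub-model. The law holds even when all clients have the same loss.
- **A linear law.** A tier whose entities need not pool their samples needs $K\min\{1,\zeta/\sqrt\varepsilon\}$ aggregations, where $\zeta$ is the heterogeneity of its own sub-model. It needs none if its entities nearly agree on the whole gradient.
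- **System optimization.** For each cut, $O(\log N)$ explicit schedules contain a near-optimal one, where $N$ is the number of clients.

Sec. II reviews earlier work, and Sec. III defines the framework. Sec. IV states the main theorem. Sec. V presents the optimal protocol, Sec. VI treats latency, and Sec. VII concludes. Proofs are in the Appendix.

## II. Related Work

Several works analyze particular split or layer-wise training rules. Han *et al.* [3] prove convergence of SFL on heterogeneous data and ask how the cut layer affects it. Lin *et al.* [2], [4] derive bounds that depend on the cuts and the intervals. Lee *et al.* [5] lengthen the intervals of layers that differ little across clients. Fang *et al.* [6] correct gradients at several time scales in unsplit hierarchical learning. These results give sufficient conditions only.

Lower bounds are known for unsplit models. Woodworth *et al.* [7] find the minimax rate of homogeneous convex optimization with intermittent communication, up to logarithms, and [8] also treats non-convex losses. Patel *et al.* [9] prove non-convex lower bounds under heterogeneity. Tyurin [10] proves limits on scalability under sparsified communication, and Tovmasyan *et al.* [11] give sharp rates for SCAFFOLD. However, these arguments hide a descent direction from a client. They do not apply to a tier whose entities all see an accurate gradient of their own sub-model.

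Our proofs borrow several tools. Gated chains, random rotations, soft projections and noise at the frontier of a chain come from [12], [13]. Dividing a chain between clients comes from [14], and penalizing negative values comes from [10]. Letting one participant carry the iterate appears in [9], and tier-by-tier corrections appear in [6]. Lemma 1 is a block form of Landau's inequality [15]. The main new ingredients are the amplifier, its use against protocols with side messages, and the nested replay.

## III. HSFL Framework

### A. System Model

There are $M\ge2$ tiers. Tier $m$ has $J_m$ entities, with $J_1=N$ clients and $J_M=1$ cloud server. Every entity of tier $m+1$ has $J_m/J_{m+1}\ge2$ children. Entity $j$ of tier $m$ therefore serves a set $\mathcal N_m^j$ of $N_m=N/J_m$ clients.

The cuts divide the model into blocks $w=[w_1;\dots;w_M]$, and $\nabla_m$ denotes the gradient in block $m$. Client $n$ has loss $f_n$. We write

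$$f=\frac1N\sum_{n}f_n,\qquad f_m^j=\frac1{N_m}\sum_{n\in\mathcal N_m^j}f_n .$$

### B. Protocols

A *schedule* consists of a number of rounds $R$ and intervals $I_1,\dots,I_{M-1}\in\{1,\dots,R\}$, with $I_M=1$. Each round has three steps.

*a) Split training:* Every entity submits a value of its block. For each client $n$, a fresh stochastic gradient of $f_n$ is drawn at the point formed by the values on its path to the cloud. Block $m$ of this gradient, the *tier-$m$ response*, goes to the tier-$m$ entity on that path.

*b) Side messages:* Every entity may broadcast any $B$ bits to all others.

*c) Aggregation:* If $I_m$ divides the round number, all tier-$m$ responses so far become visible to every entity.

Submitted values and messages are arbitrary measurable functions of a shared random seed and of what the entity can see. The output $\hat w$ may depend on everything. The scheme of [2] is such a protocol with $B=0$. Taking $I_m=R$ means that tier $m$ does not aggregate during training.

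## IV. Minimax Convergence Analysis

**Assumption 1** (Smoothness). *Each $f_n$ is $\beta$-smooth, and $f(0)-\inf f\le\vartheta$.*

**Assumption 2** (Tier-wise variances). *Stochastic gradients are unbiased and use independent samples. Their block $m$ has variance at most $\sigma_m^2$, where $\sigma_m>0$. We put $\sigma^2=\sum_m\sigma_m^2$.*

**Assumption 3** (Tier-wise heterogeneity). *For all $m<M$, $j$ and $w$,*

$$\|\nabla_m f_m^j(w)-\nabla_m f(w)\|\le\zeta_m,\qquad \|\nabla f_m^j(w)-\nabla f(w)\|\le Z_m .$$

Without loss of generality, $Z_1\ge\dots\ge Z_{M-1}$ and $\zeta_m\le Z_m$. The cuts enter through $\sigma_m$ and $\zeta_m$, which concern only the layers placed in tier $m$. We do not assume bounded second moments as [2] does. That assumption implies Assumption 3.

The following lemma explains why a stale copy of a nearly homogeneous block remains useful.

**Lemma 1.** *Let $h$ be $L$-smooth with $\|\nabla_m h\|\le\zeta$ everywhere. If $w$ and $w'$ differ only in block $m$, then*

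$$\|\nabla h(w)-\nabla h(w')\|^2\le4L\zeta\|w-w'\| .$$

*Proof.* See Appendix A. ∎

Fix $0<\varepsilon\le\beta\vartheta$ and let $K=\beta\vartheta/\varepsilon$. Call tier $m$ *starved* if $N_mR<K\sigma^2/\varepsilon$. In that case one of its entities sees fewer samples than training requires. Define

$$\eta_m^2=\frac1\varepsilon\Big(\zeta_m^2+\frac{\sigma_m^2K}{N_mR}\Big),$$

$$
A_m=\begin{cases}
\dfrac{K}{\log_2(2+1/\eta_m)} & \text{if tier } m \text{ is starved},\\[2mm]
K\min\{1,\zeta_m/\sqrt\varepsilon\} & \text{if it is not starved and } Z_m^2>\varepsilon,\\[1mm]
0 & \text{otherwise}.
\end{cases}\tag{1}
$$

A schedule is *$\varepsilon$-admissible* if

$$R\ge K\max\Big\{1,\frac{\sigma^2}{N\varepsilon}\Big\}\qquad\text{and}\qquad\frac R{I_m}\ge A_m\quad\text{for all }m<M.\tag{2}$$

**Theorem 1.** *There are positive constants $c_M,C_M$, depending only on $M$, such that the following holds.*

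*(a) If the schedule is $\varepsilon$-admissible, then a protocol with $B=0$ achieves $\mathbb E\|\nabla f(\hat w)\|^2\le C_M\varepsilon$ on every instance satisfying Assumptions 1–3.*

*(b) If it is not, then for every $B$ and all sufficiently large block dimensions, every protocol has $\mathbb E\|\nabla f(\hat w)\|^2\ge c_M\varepsilon$ on some instance satisfying Assumptions 1–3.*

*Proof.* See Appendix C for (a), and Appendices D and E for (b). ∎

**Corollary 1.** *In high dimension, the minimax error of a schedule is within a factor depending only on $M$ of*

$$\min\big\{\beta\vartheta,\ \inf\{\varepsilon:\text{the schedule is }\varepsilon\text{-admissible}\}\big\}.$$

**Insight 1.** Suppose that $\sigma^2\ge N\varepsilon$ and that we want linear speedup, so $R=K\sigma^2/(N\varepsilon)$. Every tier below the cloud is then starved, and its longest admissible interval, capped at $R$, is

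$$I_m=\frac{\sigma^2}{N\varepsilon}\,\log_2\bigg(2+\Big(\frac{\zeta_m^2}{\varepsilon}+\frac{J_m\sigma_m^2}{\sigma^2}\Big)^{-1/2}\bigg).$$

Even with identical losses, moving almost all the noise to the cloud gains only a logarithm. The cloud can pool samples only if the replicas below it agree, and a non-convex loss can double their disagreement every few steps.

**Insight 2.** Once a tier is no longer starved, its saving jumps from $\log(1/\eta_m)$ to $\sqrt\varepsilon/\zeta_m$. Thus a small $\zeta_m$ pays off fully only if one gives up pooling samples across the entities of that tier.

**Insight 3.** The bound in [2] suggests that tiers can compensate for one another. In (2), the quota $A_m$ does not involve any other interval. Such compensation can therefore improve the worst-case error by at most a constant factor.

**Insight 4.** For $I_m>1$, Corollary 1 of [2] certifies accuracy $\varepsilon$ only when $R/I_m\ge4KG_{(m)}/\sqrt\varepsilon$, where $G_{(m)}^2$ bounds the second moment of block $m$. Any block that needs training has $G_{(m)}\gtrsim\sqrt\varepsilon$. In contrast, (1) never exceeds $K$.

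## V. The Optimal Protocol

Replacing $f_n(w)$ by $\frac\beta\varepsilon f_n(\frac{\sqrt\varepsilon}\beta w)$, we assume in this section and in Appendices B–E that $\beta=\varepsilon=1$ and $\vartheta=K$.

Let the schedule be admissible, and let $m_0\le M$ be the lowest tier that is not starved. The entities on the path of client 1 are the *leaders* and have index $j=1$. The protocol makes $K'$ steps $w^{t+1}=w^t-\gamma g^t$ from $w^0=0$, using batches of $\tau$ rounds, where

$$K'=\lfloor K/(6M^2)\rfloor,\qquad\gamma=1/(2M),\qquad\tau=\lceil R/K\rceil .$$

Whenever it needs an aggregation, it idles until the next scheduled one. Each tier works in one of three modes.

- Tier $m$ is *replicated* if $m<m_0$ and $\eta_m\le2^{-M}$. Its period $p_m$ is the largest power of two not exceeding $\min\{2K',M^{-1}\log_2(1/\eta_m)\}$.
- It is *anchored* if $m_0\le m<M$ and $\zeta_m\le1$. Its period is $p_m=\lceil1/\zeta_m\rceil$ if $Z_m>1$ and $\zeta_m>0$, and $p_m=\infty$ otherwise.
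- All other tiers, including the cloud, are *synchronous* and aggregate at every step.

The leader of a replicated or anchored tier publishes $w_m^t$ whenever $p_m$ divides $t$. The last published value, initially $0$, is the tier's *anchor*.

*A. The replay stage:* This stage updates the replicated tiers. List them as $m_1,\dots,m_P$ with $\eta_{m_1}\ge\dots\ge\eta_{m_P}$, so that each period divides the next. The clients in $\mathcal N_{m_0}^1$ run $P$ *threads*. Separate threads keep a less accurate tier from contaminating a more accurate one.

*a) Thread update:* In thread $k$, each entity of tiers $m_k,\dots,m_P$ that serves these clients keeps a private copy of its block, initially $0$. To execute step $t$, these entities submit their copies for $\tau$ rounds, while the other tiers submit their blocks of $w^t$. Each copy then moves by $-\gamma$ times the average response that its entity received. By definition, $w_{m_k}^t$ is the copy of the tier-$m_k$ leader in thread $k$.

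*b) Publication and replay:* Thread 1 runs in real time. When the step counter reaches $t$, do the following for each $k$ with $p_{m_k}\mid t$, in increasing order. The leader of tier $m_k$ publishes the last $p_{m_k}$ values of $w_{m_k}$. Thread $k+1$, if it exists, then executes the $p_{m_k}$ steps by which it lags.

*c) Reset:* For the same $k$, in decreasing order, reset thread $k$. Its copies of block $m_k$ become $w_{m_k}^t$, and each of its other copies becomes the same entity's copy in thread $k+1$.

*B. The estimation stage:* This stage updates the remaining tiers. For $m_0\le k<M$, let $w_{[k]}^t$ be $w^t$ with every non-synchronous block $i\le k$ replaced by its anchor. All clients in $\mathcal N_{k+1}^1$ can be evaluated at this point, because its non-public blocks are held by leaders on their paths.

Let $\hat g_k(\cdot)$ be the average stochastic gradient over $\mathcal N_k^1$ and $\tau$ rounds. Let $\hat g^t$ be this average for $k=m_0$, taken at the points of thread 1, or at $w^t$ if $P=0$. For $m\ge m_0$, define

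$$D_m^t=\hat g^t+\sum_{k=m_0}^{m-1}\big(\hat g_{k+1}(w_{[k]}^t)-\hat g_k(w_{[k]}^t)\big).\tag{3}$$

An anchored tier $m$ takes block $m$ of $D_m^t$ as $g_m^t$, which its leader can compute alone. A synchronous tier $m$ takes block $m$ of $D_M^t$, which needs one aggregation.

The output is the point of client 1 in thread 1, or $w^t$ if $P=0$, at a uniformly random step $t<K'$. Thread steps still pending at the end are completed only in the analysis.

**Lemma 2.** *In every thread and at every step $t$, each copy is within root-mean-square distance $2$ of the corresponding block of $w^t$.*

*Proof.* See Appendix B. ∎

## VI. Problem Formulation and Solution Approach

As in [2], fix the cuts, let $T_S$ be the latency of one round, and let $T_{m,A}$ be the latency of one tier-$m$ aggregation. By Theorem 1, reaching accuracy of order $\varepsilon$ in the least time amounts to

$$\min_{R,\mathbf I}\ RT_S+\sum_{m<M}\frac R{I_m}T_{m,A}\qquad\text{subject to (2)}.\tag{4}$$

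**Proposition 1.** *Let $R_0=\lceil K\max\{1,\sigma^2/(N\varepsilon)\}\rceil$. One of the schedules*

$$R=2^iR_0,\qquad I_m=\Big\lfloor\frac{R}{\max\{1,A_m\}}\Big\rfloor,\qquad 0\le i\le\lceil\log_2N\rceil,$$

*solves (4) within a factor of $4$.*

*Proof.* See Appendix F. ∎

For a model with $L$ layers, MS is optimized by repeating this for the at most $L^{M-1}$ choices of cuts. Note that (4) charges a fixed price per aggregation. In our protocol each entity sends $O(1)$ vectors per aggregation, except that the leaders of tiers $m_1,\dots,m_{P-1}$ send $p_m$ vectors. This exception does not arise for $M=2$.

## VII. Conclusions

We determined the minimax error of non-convex HSFL for all schedules, and with it the number of aggregations that each tier needs. The benefit of a cut is logarithmic while the tier's entities must pool their samples, and linear once they need not. The results are worst-case and high-dimensional, and the hard instances use client-specific noise distributions. The exact dependence on $M$ and the optimal number of transmitted bits remain open.

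## Appendix

### A. Proof of Lemma 1

Let $r=\|w-w'\|$ and $\psi(v)=h(w+v)-h(w'+v)$. Then $|\psi|\le\zeta r$, and $\psi$ is $2L$-smooth. Hence

$$2\zeta r\ge\psi(v)-\psi(-v)\ge2\langle\nabla\psi(0),v\rangle-2L\|v\|^2 .$$

Taking $v=\nabla\psi(0)/(2L)$ gives $\|\nabla\psi(0)\|^2\le4L\zeta r$. ∎

### B. Proof of Lemma 2

All distances here are root-mean-square distances. Let $\Delta_k^t$ be the largest distance, at step $t$ after resets, between a copy in a thread $\ge k$ and the corresponding block of $w^t$. Put $\Delta_{P+1}^t=0$.

In these threads, each client's point is within $M\Delta_k^t$ of $w^t$. The direction used by a copy of block $m=m_i$, $i\ge k$, therefore differs from $\nabla_mf(w^t)$ by at most

$$\zeta_m+\frac{\sigma_m}{\sqrt{N_m\tau}}+M\Delta_k^t\le2\eta_{m_k}+M\Delta_k^t.\tag{5}$$

The direction $g_m^t$ is one of these directions. A reset takes its values from $w$ or from a higher thread, so it cannot increase $\Delta_k$. With $\gamma=1/(2M)$, we obtain

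$$\Delta_k^{t+1}\le2\Delta_k^t+2\eta_{m_k}/M .$$

Moreover, $\Delta_k^t\le\Delta_{k+1}^t$ whenever $p_{m_k}\mid t$. Thus

$$\sup_t\Delta_k^t\le2^{p_{m_k}}\Big(\sup_t\Delta_{k+1}^t+\frac{2\eta_{m_k}}M\Big).$$

The periods are nondecreasing, so unrolling gives $\sup_t\Delta_1^t\le\sum_k2^{Mp_{m_k}}\cdot2\eta_{m_k}/M\le2$. ∎

### C. Proof of Theorem 1(a)

If $K'=0$, output $0$, for which $\|\nabla f(0)\|^2\le2K<12M^2$. Assume now that $K'\ge1$.

*Rounds.* Each step uses at most $M$ batches, counting replays, and $\tau\le2R/K$. Tier $m<M$ uses at most $4MA_mK'/K$ aggregations, as the three modes show.

- A synchronous tier uses $K'$ and has $A_m\ge K/(M+1)$.
- An anchored tier uses $\lfloor K'/p_m\rfloor\le A_mK'/K$.
- A replicated tier uses $\lfloor K'/p_m\rfloor\le2MK'/\log_2(1/\eta_m)\le4MA_mK'/K$.

Each aggregation costs at most $I_m$ idle rounds, and $A_mI_m\le R$. The total number of rounds is at most $(2M+4M^2)RK'/K\le R$.

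*Gradient error.* Let $h_k=f_{k+1}^1-f_k^1$, so that $f_m^1=f_{m_0}^1+\sum_{k=m_0}^{m-1}h_k$. The function $h_k$ is $2$-smooth. For $i\le k$, both of its terms are averages of functions $f_i^j$. Hence $\|\nabla_ih_k\|\le2\zeta_i$ and $\|\nabla h_k\|\le2Z_i$.

Let $r_i^t$ be the distance from $w_i^t$ to its anchor, with $r_i^t=0$ for synchronous tiers. Changing one block at a time and applying Lemma 1 gives

$$\|\nabla h_k(w^t)-\nabla h_k(w_{[k]}^t)\|\le4\sum_{i\le k}\min\Big\{Z_i,\sqrt{\zeta_ir_i^t}\Big\}.$$

The other errors are bounded in root mean square as follows.

- Each average in (3) has variance at most $\sigma^2/(N_{m_0}\tau)\le1$.
- Using the copies in $\hat g^t$ costs at most $2M$, by Lemma 2.
- An anchored tier estimates $\nabla_mf_m^1$ instead of $\nabla_mf$, which costs $\zeta_m\le1$.
- A replicated tier has error at most $2+2M$, by (5).

Therefore, with $C$ depending only on $M$,

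$$\mathbb E\|g^t-\nabla f(w^t)\|^2\le C\Big(1+\sum_{i<M}\mathbb E\min\{Z_i^2,\zeta_ir_i^t\}\Big).$$

Let $G^2=\frac1{K'}\sum_t\mathbb E\|g^t\|^2$, which is finite. For a non-synchronous tier $i$, either $Z_i\le1$, or $\zeta_i=0$, or the anchor is at most $1/\zeta_i$ steps old. For replicated tiers this uses $p_i\le1/\eta_i\le1/\zeta_i$. In the last case, the average of $\mathbb E[\zeta_ir_i^t]$ over $t$ is at most $\gamma G$. The average squared error is thus at most $CM(1+G)$.

*Descent.* Smoothness and $\gamma\le1/2$ give

$$f(w^{t+1})\le f(w^t)-\tfrac\gamma2\|\nabla f(w^t)\|^2-\tfrac\gamma4\|g^t\|^2+\tfrac\gamma2\|g^t-\nabla f(w^t)\|^2 .$$

Summing over $t$,

$$\frac1{K'}\sum_t\mathbb E\|\nabla f(w^t)\|^2\le\frac{2K}{\gamma K'}+CM(1+G)-\frac{G^2}2 .$$

Since $K\le12M^2K'$, the right side is bounded in terms of $M$. By Lemma 2 the output is within root-mean-square distance $2M$ of $w^t$, so smoothness completes the proof. ∎

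### D. From Subspaces to Arbitrary Protocols

From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants. Fix a tier $m<M$.

A *core problem* consists of $O(1)$-smooth functions $\phi_n$ of $z=(x,y)\in\mathbb R^D\times\mathbb R^D$ with bounded gradients, unbiased gradient oracles $G_n=(G_n^x,G_n^y)$, and a distinguished coordinate $b^*$ of $z$. Let $\bar\phi$ be the average of the $\phi_n$. Each tier-$m$ entity $j$ has a fixed basis $\mathcal B_j$ of the $x$-space. The problem is *confined* if it has two properties.

**(C1)** We have $\|\nabla\bar\phi\|\ge1/5$ wherever $|b^*|<2$. Also, $\langle x,\nabla_x\bar\phi\rangle$ and $\langle y,\nabla_y\bar\phi\rangle$ are bounded below.

**(C2)** For each realization of the samples $\xi_n^t$, there are subspaces $X_j^t$ spanned by subsets of $\mathcal B_j$, and coordinate subspaces $Y^t$, with the following property. For $n\in\mathcal N_m^j$, call a point $z\in X_j^t\times Y^t$ and its answer $G_n(z,\xi_n^t)$ *legal*. Every legal answer has $b^*$-coordinate zero, and its $y$-part lies in $Y^{t'}$ for all $t'>t$. Its $x$-part lies in $X_{j'}^{t'}$ whenever entity $j'$ can see the corresponding tier-$m$ response at the start of round $t'$.

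**Lemma 3.** *Take a confined core problem, any tier $m'$, any $B$, and any $\nu>0$. For large block dimensions, every protocol has $\mathbb E\|\nabla f(\hat w)\|^2=\Omega(1)$ on some instance with the following properties. It is $O(1)$-smooth and has gap at most $\bar\phi(0)-\inf\bar\phi$. With $x$ assigned to block $m$ and $y$ to block $m'$, its block-wise heterogeneity is at most that of the core problem, and its block variances are larger by at most $\nu$.*

*Proof.* **Embedding.** Take disjoint groups of $d$ coordinates, $u$ in block $m$ and $u'$ in block $m'$. Let $U,V$ be independent uniformly random $d\times D$ matrices with orthonormal columns. Put

$$\lambda(u)=(1+\|u\|^2/\rho^2)^{-1/2},\qquad\pi(u)=\lambda(u)u,$$

$$f_n(w)=\phi_n(z)+\frac\rho{\lambda(u)}+\frac\rho{\lambda(u')},\qquad z=\big(U^\top\pi(u),V^\top\pi(u')\big).$$

With $v=\pi(u)/\rho$, we have $\|v\|^2=1-\lambda^2$, $\pi'(u)=\lambda(I-vv^\top)$, and

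$$\nabla_uf_n=\pi'(u)U\nabla_x\phi_n+v.\tag{6}$$

The same holds for $u'$. Since $\|\pi'\|\le1$ and $\|\pi''\|=O(1/\rho)$, the claims on smoothness, gap and heterogeneity hold for large $\rho$. As $\pi'(u)v=\lambda^3v$,

$$\|\nabla_uf\|^2\ge\lambda^6\|\nabla_x\bar\phi\|^2+1-\lambda^2+\frac{2\lambda^3}\rho\langle x,\nabla_x\bar\phi\rangle .$$

Now $\lambda^6+1-\lambda^2\ge1/2$. So for large $\rho$, (C1) gives $\|\nabla f\|=\Omega(1)$ wherever $|b^*|<2$.

**Oracle.** For $n\in\mathcal N_m^j$, let $[z]$ round $z$ to a fine grid, using the basis $\mathcal B_j$ for $x$ and the standard basis for $y$. In (6) and its analogue for $u'$, replace $\nabla\phi_n(z)$ by

$$G_n([z],\xi)+4NR\,\omega\,\big(\nabla\phi_n(z)-\nabla\phi_n([z])\big),$$

where $\omega$ is an independent Bernoulli variable with mean $1/(4NR)$. This oracle is unbiased, and a fine enough grid adds at most $\nu$ to the variances. With probability at least $3/4$, every $\omega$ is zero. Condition on this event, on the samples, and on the protocol's seed.

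There is a $\delta\in(0,1)$, independent of $d$ and of the samples, such that $[z]$ is legal whenever $x$ and $y$ are within $\delta$ of $X_j^t$ and $Y^t$.

**Counting.** A *history* lists all rounded points and side messages before some round. Since $\|\pi\|\le\rho$, the number of histories is finite and bounded independently of $d$.

Whenever an entity sees a response, it also sees everything that the recipient saw when choosing its value. By (6) and induction, each submitted value is therefore a function of the earlier messages, the earlier vectors $VG^y_n$, and those vectors $UG^x_n$ whose responses the entity can see.

Fix a history whose points are all legal, and evaluate these functions on it. By (C2), the next value $u$ of entity $j$ is determined by $V$ and by the restriction of $U$ to $X_j^t$. Given these, $Ue$ is uniform on the unit sphere of a subspace of dimension at least $d-D$, for each unit vector $e\perp X_j^t$. Concentration on the sphere gives

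$$\Pr\big[\operatorname{dist}(U^\top\pi(u),X_j^t)>\delta\big]\le2D\exp\Big(-\frac{(d-D)\delta^2}{2D\rho^2}\Big).$$

The same bound holds for $u'$ and $Y^t$. It also bounds the probability that the output has $|b^*|>\delta$, since no legal answer involves $b^*$.

The first illegal point of the actual run follows a legal history. So for large $d$, a union bound shows that with probability at least $1/2$ all points are legal and the output has $|b^*|<2$. Averaging over $U,V$ yields a fixed instance. ∎

### E. Proof of Theorem 1(b)

It suffices to build a confined core problem that satisfies Assumptions 1–3 with $\beta,\vartheta,\sigma_k,\zeta_k,Z_k$ enlarged by a factor $O(\sqrt M)$. We then apply Lemma 3 with $\nu=\min_k\sigma_k^2$ and divide the losses and oracles by $O(\sqrt M)$.

The problem is a chain of stages. In each stage, a *seed* sends different entities along slightly different lines. An *amplifier* then separates these lines. Finally, a *test* stops or slows any entities that are on different lines.

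**1) Building blocks.** Let $\Psi$ be smooth and even, zero on $[-1,1]$, one outside $(-2,2)$, and nondecreasing on $[0,\infty)$. Let $\theta$ be smooth and odd, with $0\le\theta'\le1$, $\theta(s)=s$ on $[-3,3]$, and $\theta$ constant on $[4,\infty)$. Then $|\theta|\le4$. Put $\operatorname{sat}(x)=\theta(\|x\|)x/\|x\|$. For a vector $v$ of any length $q$, put

$$\bar\theta(v)=\frac1q\sum_{o=1}^q\theta(\sqrt q\,v_o),\qquad\chi(v)=\Psi\Big(\frac4q\sum_{o=1}^q\Psi(\sqrt q\,v_o)\Big).$$

These functions and $\Psi(\|\cdot\|)$ have values and first two derivatives $O(1)$ in every dimension. We use three facts about $\chi$.

- It vanishes near any $v$ with at most $q/4$ nonzero entries.
- It equals $1$ if at least half the entries satisfy $|v_o|\ge2/\sqrt q$.
- Its support lies in $\{\|v\|\ge1/2\}$.

For $v=(v^{(1)},\dots,v^{(J)})\in(\mathbb R^q)^J$, define the *label readers*

$$\chi_a(v)=\chi(4v^{(a)})\Big(1-\Psi\big(32\,\|(v^{(a')})_{a'\ne a}\|\big)\Big)\quad(1\le a\le J),\qquad\chi_0=1-\sum_{a\ge1}\chi_a .$$

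By the third fact, $\chi_1,\dots,\chi_J$ have disjoint supports. Let $u_a$ be the unit vector with entries $q^{-1/2}$ in part $a$, and let $u_0=0$.

For $x=(s,v)$, let $e=(1,0)$, $\mathcal C=\{s\ge\|v\|\}$, and

$$\Pi(x)=\sqrt{1+\operatorname{dist}(x,\mathcal C)^2}-1 .$$

For scalars, take $\mathcal C=[0,\infty)$. We have $\nabla\Pi=x^-/\sqrt{1+\|x^-\|^2}$, where $x^-$ is the projection of $x$ onto $-\mathcal C$. It follows that:

- $\Pi$ is $1$-smooth and $1$-Lipschitz, and $\langle x,\nabla\Pi\rangle\ge0$.
- $\nabla\Pi(x)$ is a multiple of $x$ when $|s|\ge\|v\|$.
- $\partial_s\Pi\le0$ everywhere, and $\partial_s\Pi\le-1/3$ when $s\le0$ and $\|x\|\ge1$.

**2) The potential.** Fix powers of two $\ell\ge1$ and $\alpha\le\alpha^*$, where $\alpha^*\le1/2$ is a small universal constant. Levels $h=0,\dots,H$ have slopes and lengths

$$(\alpha_h,\ell_h)=(\alpha,1),(2\alpha,1),\dots,(1,1),(1,2),\dots,(1,\ell).$$

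A stage has one variable $x_h=(s_h,v_h)$ per level and a scalar *exit* $b$. It also has *test blocks* $y_{a,r}\in\mathbb R^Q$ for $0\le a\le J$ and $1\le r\le\ell'$, where $\ell'\in\{0,\ell\}$. With the convention $\chi(y_{a,0})=1$, define

$$\Gamma_h=\Psi(\|x_h\|/\ell_h),\qquad\chi_{a,h}=\chi_a\big(v_h/(\alpha_h\ell_h)\big),$$

$$\varrho_h=\frac{s_h}{\ell_h}+2\alpha_h^2\sum_{a=1}^J\chi_{a,h-1}\,\theta\Big(\frac{\langle u_a,v_h\rangle}{2\alpha_h\ell_h}\Big),$$

$$T_a=\sum_{r=1}^{\ell'}\chi(y_{a,r-1})\big(4+\bar\theta(y_{a,r})\big)+\chi(y_{a,\ell'})\big(4+\theta(b)\big).$$

Let $b^-$ be the exit of the previous stage. The stage potential is

$$
\begin{aligned}
&-\Psi(b^-)\big(4+\langle e,\operatorname{sat}(x_0)\rangle\big)-\sum_{h=1}^H\Gamma_{h-1}\ell_h\big(4+\theta(\varrho_h)\big)-\Gamma_H\sum_{a=0}^J\chi_{a,H}T_a\\
&+C_0\Big[\sum_{h=0}^H\ell_h\Pi(x_h/\ell_h)+\frac1Q\sum_{a,r,o}\Pi(\sqrt Q\,y_{a,r,o})+\Pi(b)\Big],
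\end{aligned}\tag{7}
$$

where $C_0=100\|\Psi'\|_\infty^2$. Let $\phi$ be the sum of $S$ stages, indexed by superscripts, with $b^0=2$ and $b^*=b^S$. In the *flat variant*, $x_0$ is replaced by $(s_0,0)$ everywhere except in $\chi_{a,0}$.

**Lemma 4.** *In both variants, $\phi$ is $O(1)$-smooth, and its gradient in any one variable $x_h$, $y_{a,r}$ or $b$ is $O(1)$. Its gap is $O(S(\ell+\log(1/\alpha)))$. Moreover, $\|\nabla\phi\|\ge1/3$ wherever $|b^S|<2$.*

*Proof.* We have $\alpha_h\ell_h=2\alpha_{h-1}\ell_{h-1}$, and the readers in $\varrho_h$ have disjoint supports. So $\varrho_h$ has gradient $O(1/\ell_h)$ and Hessian $O(1/\ell_h^2)$, as does $\Gamma_{h-1}$.

The function $T_a$ has value $O(\ell)$, gradient $O(1)$ per block, and Hessian $O(1)$. Its coefficient $\Gamma_H\chi_{a,H}$ has gradient $O(1/\ell)$ and Hessian $O(1/\ell^2)$. Locally, at most two of these coefficients are nonzero. Thus each term in the first line of (7) has Hessian $O(1)$, and each variable occurs in $O(1)$ terms. The penalty is separable. This gives the smoothness and gradient bounds.

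The gap bound follows from $\phi(0)\le0$, $\Pi\ge0$, and $\sum_h\ell_h=O(\ell+\log(1/\alpha))$.

For the last claim, note that $s_h$ occurs in three places: the term that pushes it, the gate $\Gamma_h$, and its penalty. The gate multiplies a quantity in $[-16\ell_h,0]$. Its contribution to $\partial_{s_h}\phi$ is positive only if $s_h<0$ and $\|x_h\|\ge\ell_h$. It is then at most $16\|\Psi'\|_\infty$, while the penalty contributes at most $-C_0/3$. So the gate and the penalty together never contribute a positive amount. The same holds for $b$. It also holds for each $y_{a,r,o}$, where the two bounds are $32\|\Psi'\|_\infty^2/\sqrt Q$ and $-C_0/(3\sqrt Q)$.

Take the first stage with $|b|<2$, so that $\Psi(b^-)=1$. Suppose that some level has $\|x_h\|<2\ell_h$, and take the first one. Its preceding gate equals $1$. If $h\ge1$, then $|\varrho_h|\le(|s_h|+\|v_h\|)/\ell_h<3$. If $h=0$, then $\operatorname{sat}$ is locally the identity. In both cases $\partial_{s_h}\phi\le-1$.

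Otherwise $\Gamma_H=1$, and some label has $\chi_{a,H}\ge1/2$. If some block of this label has $\chi(y_{a,r})<1$, take the first one. More than half of its entries are smaller than $2/\sqrt Q$ in absolute value, and each of these has partial derivative at most $-1/(2\sqrt Q)$. Then $\|\nabla\phi\|\ge1/\sqrt8$. If there is no such block, then $\partial_b\phi\le-1/2$. ∎

**3) Seeds and tests.** The tier-$m$ entities are divided into *teams* with distinct labels. Each team serves at most $\bar n$ clients. For variables $c^1,\dots,c^S$, define the masks

$$\mu_i(c)=\Psi(\|c^i\|)\Big(1-\Psi\big(4\|(c^{i+1},\dots,c^S)\|\big)\Big).$$

They have disjoint supports and $O(1)$ first and second derivatives. Consider a client served by entity $j$, whose team has label $a$. Its loss and oracle are obtained from $\phi$ and $\nabla\phi$ by applying one test and at most one seed.

*Tilt seed.* Here $q=1$, and entity $j$ has a number $\kappa_j\in\{1,-1,-2\}$. With $c^i=b^{i-1}$, add to the loss

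$$-\kappa_j\alpha\sum_i\mu_i(c)\,\big\langle(0,u_a),\operatorname{sat}(x_0^i)\big\rangle .$$

This term and its first two derivatives are $O(\alpha)$.

*Noise seed.* Use the flat variant and put $\kappa_j=1$. In the last stage with $\partial_{s_0}\phi\ne0$, the oracle adds

$$\alpha\,\partial_{s_0}\phi\,\big(u_a-\sqrt q\,e_{a,o}\big)$$

to the gradient in $v_0$. Here $e_{a,o}$ is a uniformly drawn standard basis vector of part $a$. This noise has mean zero and variance $O(\alpha^2q)$.

*Sampling test.* Put $\ell'=\ell$, $\tau=\lceil R/K\rceil$ and $Q=4\bar n(\tau-1)+1$. The test blocks form $y$, and all other variables form $x$. Order the blocks of label $a$ by stage and then by $r$, and take the last one on which the gradient is nonzero. On this block the oracle keeps one uniformly drawn entry, multiplies it by $Q$, and zeroes the others. This is unbiased and has variance $O(Q-1)$.

*Cross test.* Put $\ell'=0$ and $J=2$. The exits form $y$, and all other variables form $x$. The two teams serve fractions $\lambda_1,\lambda_2\in[1/3,2/3]$ of the clients. With $c^i=x_H^i/\ell$ and $a'=3-a$, add to the loss

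$$\sum_i\mu_i(c)\Big(\chi_{a,H}^i-\frac{\lambda_{a'}}{\lambda_a}\chi_{a',H}^i\Big)\theta(b^i).$$

These terms average to zero over the clients. They are $O(1)$-smooth, with gradient $O(1/\ell)$ in $x$ and $O(1)$ in $y$.

We pad $x$ and $y$ to a common dimension. In every case $\bar\phi-\phi$ has value and gradient $O(\alpha)$. So Lemma 4 gives the gradient bound in (C1) when $\alpha^*$ is small.

The penalties contribute nonnegative amounts to the inner products in (C1). The other terms contribute bounded amounts by the chain rule. Indeed, $\Psi$, $\theta$ and $\operatorname{sat}$ have zero radial derivative far from the origin, and $\theta'(\varrho_h)=0$ for large $|s_h|$. Hence (C1) holds.

**4) Confinement.** Divide the rounds into *phases*. If there is more than one team, a phase ends at every tier-$m$ aggregation. Under the sampling test, a phase also ends once it has lasted $\ell\tau$ rounds, and its $r$-th group of $\tau$ rounds is called *slot $r$*. Let $S$ be the number of phases. For the noise seed, take $q=2\bar n\ell\tau$.

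In a round $t$ of phase $i$, the space $X_j^t\times Y^t$ contains all coordinates of earlier stages and none of later stages. In stage $i$, it is spanned by the following vectors, where $a$ is the label of entity $j$.

- The vector $(1,\kappa_j\alpha u_a)$ at level $0$, and the vector $(1,\alpha_hu_a)$ at each level $h\ge1$.
- Under the noise seed, the level-$0$ vectors $e_{a,o}$ drawn by the team earlier in this phase.
- Under the sampling test, in slot $r$, and for each team label $a'$: all coordinates of $y_{a',1},\dots,y_{a',r-1}$, and those coordinates of $y_{a',r}$ drawn by that team earlier in this slot.

In particular, $b^i=0$. The basis $\mathcal B_j$ is the standard basis, with $e$ replaced at each level by the vector in the first item. We now compute the answer at a legal point.

*Other stages.* All gates of later stages vanish locally, and their penalties have zero gradient. The masks of earlier stages depend on stage $i$ and later stages only through norms. Their gradient in each such variable is therefore a multiple of that variable. In the masks of stage $i$, the second factor is locally $1$.

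*Readers.* If $\|x_h\|<\ell_h$, then $\Gamma_h$ vanishes locally, and so does every term containing $\chi_{\cdot,h}$. Otherwise $|s_h|\ge\ell_h/\sqrt2$. The vector $4v_h/(\alpha_h\ell_h)$ is then supported in part $a$, and at least half of its entries there exceed $2/\sqrt q$ in absolute value. For the noise seed, this holds because the team has made at most $q/2$ draws. Thus, locally, $\chi_{a,h}=1$ and all other readers are $0$. This is trivially true when $J=0$. In all cases the readers contribute no gradient.

*Levels $h\ge1$.* The gradients of the gate and of the penalty are multiples of $x_h$. If the push on level $h$ has nonzero gradient in $x_h$, then $|s_h|/\ell_h\le|\varrho_h|<4$. The inner $\theta$ in $\varrho_h$ is then locally the identity, so $\nabla_{x_h}\varrho_h=(1,\alpha_hu_a)/\ell_h$. The answer stays on the line.

*Level $0$.* Under the tilt seed, or with no seed, the push depends on $x_0$ through $\langle(1,\kappa_j\alpha u_a),\operatorname{sat}(x_0)\rangle$. Its gradient lies on the line, as do those of the gate and the penalty. Under the noise seed, the answer is $\partial_{s_0}\phi\cdot(1,\alpha u_a-\alpha\sqrt q\,e_{a,o})$. This adds only the drawn vector.

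*Sampling test.* The block $y_{a,r}$ has at most $\bar n(\tau-1)<Q/4$ nonzero entries, so $\chi$ vanishes near it. The gradient is therefore zero on later blocks and on $b^i$. If it is nonzero on $y_{a,r}$, the oracle returns only the drawn entry. On the blocks of other labels only the penalty acts, and it preserves zero entries.

*Cross test.* The derivative in $b^i$ is $-\Gamma_H+\Gamma_H=0$.

So every legal answer lies in the entity's next space and has $b^S$-coordinate zero. The spaces grow with $t$. With several teams, an aggregation starts a new phase, in which all spaces contain the whole of stage $i$. With one team and no seed, all entities have the same spaces. This proves (C2).

**5) Choice of parameters.** Suppose that (2) fails.

*Case 1: $R<K\max\{1,\sigma^2/N\}$.* Take $m=1$, $J=0$, and a single team with label $0$ and $\bar n=N$. Use no seed and the sampling test, with $\ell=1$ and constant $\alpha$. Then $S\le1+R/\tau\le2K$, so the gap is $O(K)$. The variance is $O(N(\tau-1))$. It is zero if $R\le K$, and otherwise it is $O(NR/K)=O(\sigma^2)$. Place $y$ in a tier $m'$ with $\sigma_{m'}^2\ge\sigma^2/M$.

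In the other cases, $R\ge K$ and $1\le R/I_m<A_m$ for some $m<M$.

*Case 2: tier $m$ is starved.* Let $\Lambda=\log_2(2+1/\eta_m)$. Split the children of each tier-$(m+1)$ entity into teams of two or three, with labels $1,\dots,J$ overall, and put $\bar n=3N_m$. Choose $\ell\in[\Lambda,2\Lambda)$, and let $\alpha$ be the largest power of two not exceeding $\alpha^*\min\{1,\eta_m\}/\ell$. Use the sampling test, with $y$ placed as in Case 1.

The test has variance $O(N_mR/K)=O(\sigma^2)$, because the tier is starved. Furthermore,

$$\log(1/\alpha)=O(\Lambda),\qquad S\le1+\frac R{I_m}+\frac K\ell\le\frac{3K}\Lambda,$$

so the gap is $O(K)$. We choose the seed according to the larger term of $\eta_m^2$.

- If $\zeta_m^2\ge\eta_m^2/2$, use the tilt seed with $\kappa=(1,-1)$ or $(1,1,-2)$ in each team. The tilts cancel within each team. The heterogeneity is $O(\alpha)=O(\zeta_m)$ and lies entirely in block $m$.
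- Otherwise, use the noise seed. All losses coincide, and the variance added to block $m$ is $O(\alpha^2q)=O(\eta_m^2N_mR/K)=O(\sigma_m^2)$.

*Case 3: tier $m$ is not starved.* Then $Z_m>1$ and $A_m=K\min\{1,\zeta_m\}$. Split the children of each tier-$(m+1)$ entity between teams 1 and 2, as evenly as possible and in the same proportions. Use the tilt seed with $\kappa_j=1$ and the cross test, and place $y$ in the cloud. Let $\alpha$ be the largest power of two not exceeding $\alpha^*\min\{1,\zeta_m\}$, and let $\ell=1/\alpha$.

Then $S\le2R/I_m$, so the gap is $O(S/\alpha)=O(K)$. The heterogeneity is $O(\alpha)=O(\zeta_m)$ in block $m$, and $O(1)=O(Z_m)$ in total.

It remains to check Assumption 3 at the other tiers. For $k>m$, we have $f_k^j=f$ in every case. For $k<m$, the difference $f_k^j-f$ does not depend on block $k$, and its gradient is $O(Z_m)=O(Z_k)$. This completes the proof. ∎

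### F. Proof of Proposition 1

Write $A_m(R)$ for (1) as a function of $R$. The quantity $\eta_m$ decreases in $R$ and is at least $\zeta_m/\sqrt\varepsilon$. Also, $\min\{1,\eta\}\le2/\log_2(2+1/\eta)$ for all $\eta>0$. Hence $A_m(R')\le2A_m(R)$ whenever $R'\ge R$.

Take any admissible $(R,\mathbf I)$. Let $R'$ be the smallest listed value that is at least $R$, or the last listed value if there is none. In the latter case no tier is starved at $R$ or at $R'$, so $A_m(R')=A_m(R)$. In both cases,

$$R'\le2R,\qquad\max\{1,A_m(R')\}\le2R/I_m .$$

Since $A_m(R')\le K\le R'$, the listed intervals are positive and admissible. Rounding them down costs at most another factor of $2$. ∎
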